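# Nested Alternating Minimization with Any Number of Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gur, Sabach and Shtern proved that Nested Alternating Minimization converges globally on Kurdyka–Łojasiewicz (KL) functions when its strongly convex sub-problems are solved with summable errors. For Nesterov's accelerated method, this requires the numbers $j_k$ of inner iterations to satisfy $\sum_k j_k^{-1/2}<\infty$. We show that no condition on $j_k\ge1$ is needed. Moreover, the sub-problems may be non-smooth, no block has to be minimized exactly, and sufficient decrease can be dropped for two blocks instead of one. For merely convex sub-problems we determine exactly which schedules guarantee convergence of bounded runs. The condition is $\sum_{k\le K}j_k^2=O(K)$ for KL functions, and $\sum_{k\le K}j_k^2=K^{1+o(1)}$ for semi-algebraic functions. Every schedule that violates the latter condition fails on a polynomial.

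## 1 Introduction

Many non-convex and non-smooth models in imaging and data analysis become tractable once all but one block of variables is fixed. Nested Alternating Minimization (NAM), introduced by Gur, Sabach and Shtern [13], visits the blocks cyclically and runs an inner algorithm on each of them. Its user must choose a *schedule*, that is, the number $j_k$ of inner iterations in the $k$-th sweep. In this paper we strengthen the convergence theorems of [13] and determine the admissible schedules for accelerated inner iterations.

### 1.1 Global Convergence

The standard route to convergence of a whole sequence combines sufficient decrease, a sub-gradient bound and the KL property [1, 2, 6]. Variable coefficients and errors in the sub-gradient bound were treated in [11, 17]. Theorem 1 of [13] allows summable errors in both conditions, and non-descent methods are analyzed over windows of iterations in [19].

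In Section 2 we ask for a small sub-gradient only at a nearby point with a nearby value, and we allow unbounded weights. Passing to a nearby point is a known idea: see [10], the framework of [7], and the recent work [21] on weakly convex functions. The version used here needs no convexity and can be verified one block at a time.

### 1.2 Inner Iterations in Nested Algorithms

In [13], accelerated inner iterations are applied to smooth, uniformly strongly convex sub-problems. Summability of the errors then amounts to $\sum_k j_k^{-1/2}<\infty$, so by Hölder's inequality $K$ sweeps cost at least a multiple of $K^3$ inner iterations. The same authors extended their framework to non-smooth sub-problems solved by FISTA [14]. At the other extreme, a bounded number of consecutive updates of a block is allowed in [8] and, with extrapolation, in [15, 16]. Thus bounded schedules are essentially known.

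We settle the question for all schedules. With FISTA as the inner method, which is Nesterov's method on smooth sub-problems, the answer is as follows.

| Sub-problems | Objective | Schedules that guarantee convergence of bounded runs |
|---|---|---|
| uniformly strongly convex | KL | all |
| convex | KL | exactly those with $\sum_{k\le K}j_k^2=O(K)$ |
| convex | semi-algebraic | exactly those with $\sum_{k\le K}j_k^2=K^{1+o(1)}$ |

The growth required in [13] is therefore unnecessary under the assumptions made there, and it can destroy convergence without uniform strong convexity. Alternating minimization is known to fail in general [18, 5], but we know of no earlier characterization of the admissible schedules.

In Section 3 we prove a block-wise theorem that contains [13, Theorem 2] and leaves two blocks uncontrolled. It is a finite-length, inexact and non-smooth counterpart of a result of Grippo and Sciandrone [12], who exempted two blocks from strict quasi-convexity when studying limit points of exact minimization. Section 4 treats specific inner methods and contains our main result, Theorem 3. Section 5 proves its converse.

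## 2 A Procedure for Global Convergence with Checkpoints

Let $F:\mathbb R^d\times\mathbb R^{d_0}\to(-\infty,\infty]$ be proper, lower semi-continuous and bounded from below, and write $x=(z,u)$. We denote the limiting sub-differential by $\partial$, and call $x$ critical if $0\in\partial F(x)$. Let $\Phi_\eta$ be the set of continuous concave functions $\varphi$ on $[0,\eta)$ that vanish at $0$ and are $C^1$ on $(0,\eta)$ with $\varphi'>0$.

**Definition 1.** [KL function]. $F$ is a *KL function* if for each $\bar x\in\operatorname{dom}\partial F$ there are $\eta>0$ and $\varphi\in\Phi_\eta$ such that
$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$
for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\eta$. It has *exponent* $\theta$ if one can always take $\varphi(s)=Cs^{1-\theta}$.

An exponent can always be increased, and at non-critical points the inequality holds with any exponent. A semi-algebraic $F$ has some exponent $\theta<1$ at each point [1].

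**Definition 2.** [Stationarity radius]. For a proper function $f$ and $x\in\operatorname{dom}f$, let
$$\chi_f(x)=\inf_{\hat x}\max\left\{\|\hat x-x\|,\ \operatorname{dist}(0,\partial f(\hat x)),\ |f(\hat x)-f(x)|^{1/2}\right\}.$$

Taking $\hat x=x$ shows that $\chi_f(x)\le\operatorname{dist}(0,\partial f(x))$.

**Definition 3.** [Weighted descent sequence]. Let $x^k=(z^k,u^k)\in\operatorname{dom}F$ and $\Delta_k=F(x^k)-F(x^{k+1})$. We call $\{x^k\}$ a *weighted descent sequence*, with checkpoints $y^k$ and weights $1\le\alpha_k\le\beta_k$, if there are $\rho>0$ and a summable sequence $e_k\ge0$ such that:

**(D1)** $F(x^{k+1})\le F(y^k)\le F(x^k)$ and $\|z^{k+1}-z^k\|\le\rho\sqrt{\beta_k\Delta_k}+e_k$.

**(D2)** $\chi_F(y^k)\le\rho\sqrt{\alpha_k\Delta_k}+e_k$.

**(D3)** If $y^k\to\bar y$ along a sub-sequence, then $\limsup F(y^k)\le F(\bar y)$ along it.

**Lemma 1.** *For a weighted descent sequence, $F$ equals $F^*:=\lim F(x^k)$ at every limit point of $\{y^k\}$. If $y^k\to\bar y$ and $\chi_F(y^k)\to0$ along a sub-sequence, then $\bar y$ is critical.*

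*Proof.* By (D1), $F(y^k)\to F^*$, so the first claim follows from (D3) and lower semi-continuity. For the second, Definition 2 gives points $\hat y^k\to\bar y$ with $F(\hat y^k)\to F(\bar y)$ and $\operatorname{dist}(0,\partial F(\hat y^k))\to0$. The closedness of $\partial F$ yields $0\in\partial F(\bar y)$. □

**Lemma 2.** *Let $F$ be a KL function that equals $F^*$ on a non-empty compact set $\Omega$ of critical points. There are $\varepsilon,\eta>0$ and $\psi\in\Phi_\eta$ such that*
$$\psi'(F(y)-F^*)\,\chi_F(y)\ge1$$
*whenever $\operatorname{dist}(y,\Omega)<\varepsilon$ and $0<F(y)-F^*<\eta$. If $F$ has exponent $\theta\in(1/2,1)$, we can arrange that $\psi'(s)\le Cs^{-\theta}$. If $F$ is semi-algebraic, we can arrange this for some $\theta\in(1/2,1)$.*

*Proof.* By the uniformized KL property [6, Lemma 6], a single $\varphi$ works on a set $\{\operatorname{dist}(\cdot,\Omega)<2\varepsilon,\ 0<F-F^*<2\eta\}$. We may assume that $\eta\le\min\{1,\varepsilon^2\}$. Put $\psi(s)=2\varphi(s/2)+2\sqrt{2s}$, so that $\psi'(s)=\varphi'(s/2)+\sqrt{2/s}$.

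Let $r=F(y)-F^*$. Take any $\hat y$, and let $\gamma$ be the corresponding maximum in Definition 2. If $\gamma^2\ge r/2$, then $\psi'(r)\gamma\ge1$. Otherwise $\operatorname{dist}(\hat y,\Omega)<2\varepsilon$ and $r/2<F(\hat y)-F^*<2\eta$, so
$$1\le\varphi'(F(\hat y)-F^*)\gamma\le\varphi'(r/2)\gamma\le\psi'(r)\gamma.$$
Taking the infimum over $\hat y$ proves the inequality. For the last two claims, cover $\Omega$ by finitely many KL neighborhoods, which allows the choice $\varphi(s)=Cs^{1-\theta}$. □

A sequence $s_k\ge1$ is *bounded in mean* if $s_1+\dots+s_K=O(K)$. Its *growth exponent* is
$$\operatorname{gr}(s)=\limsup_{K\to\infty}\frac{\log(s_1+\dots+s_K)}{\log K}\in[1,\infty].$$
Throughout the paper we use the windows $W_n=\{2^n,\dots,2^{n+1}-1\}$.

**Theorem 1.** [Global convergence]. *Let $\{x^k\}$ be a weighted descent sequence with bounded checkpoints. Assume one of the following:*

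*(i) $F$ is a KL function and $\{\beta_k\}$ is bounded in mean.*

*(ii) $e_k\equiv0$, $F$ has exponent $\theta\in(1/2,1)$, and $\operatorname{gr}(\alpha)+(2\theta-1)\operatorname{gr}(\beta)<2$.*

*(iii) $e_k\equiv0$, $F$ is semi-algebraic, and $\operatorname{gr}(\beta)=1$.*

*Then $\{z^k\}$ has finite length, and every limit point of $\{y^k\}$ is critical.*

*Proof.* Let $A_n$, $B_n$ and $E_n$ be the sums of $\rho^2\alpha_k$, $\rho^2\beta_k$ and $e_k$ over $W_n$. Put $R_n=F(x^{2^n})-F^*$ and $S_n=\sqrt{B_n(R_n-R_{n+1})}$. By the Cauchy–Schwarz inequality,
$$\sum_{k\in W_n}\|z^{k+1}-z^k\|\le S_n+E_n,\qquad \sum_{k\in W_n}\chi_F(y^k)\le\sqrt{A_n(R_n-R_{n+1})}+E_n\le S_n+E_n.\tag{1}$$
In view of Lemma 1, it suffices to prove that $\sum S_n<\infty$. This is clear if some $R_n$ vanishes, so assume that all of them are positive.

Let $k_n$ minimize $\chi_F(y^k)$ over $W_n$. In all three cases $\operatorname{gr}(\alpha)<2$, so (1) gives $\chi_F(y^{k_n})\to0$. By Lemma 1, we can apply Lemma 2 to the set $\Omega$ of limit points of $\{y^{k_n}\}$. Since $F(y^{k_n})-F^*\ge R_{n+1}$ and $\psi'$ is non-increasing, for all large $n$ we obtain
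$$2^n\le\psi'(R_{n+1})\left(\sqrt{A_n(R_n-R_{n+1})}+E_n\right).\tag{2}$$

In case (i), choose $M$ with $B_n\le M2^n$, and put $T_n=\sqrt{M2^n(R_n-R_{n+1})}\ge S_n$. By (2) and the concavity of $\psi$,
$$T_{n+1}^2\le2M(T_n+E_n)\big(\psi(R_{n+1})-\psi(R_{n+2})\big).$$
Hence $T_{n+1}\le\frac12(T_n+E_n)+M(\psi(R_{n+1})-\psi(R_{n+2}))$. Summing over $n$ gives $\sum T_n<\infty$.

In cases (ii) and (iii), take $\theta$ from Lemma 2. Choose $a>\operatorname{gr}(\alpha)$ and $b'>b>\operatorname{gr}(\beta)$ with $a+(2\theta-1)b'<2$. From (2) we get $R_{n+1}^{2\theta}\le C2^{(a-2)n}R_n$. Thus $X_n=2^{b'n}R_n$ satisfies, for large $n$,
$$X_{n+1}^{2\theta}\le C'2^{(a-2+(2\theta-1)b')n}X_n\le X_n.$$
It follows that $X_{n+1}\le\max\{1,X_n\}$, so $\{X_n\}$ is bounded. Therefore $S_n=O(2^{(b-b')n/2})$, which is summable. □

**Remark 1.** Theorem 1 of [13] assumes that $\{x^k\}$ is bounded and satisfies the continuity condition in (D3), that $\Delta_k\ge\max\{0,\rho_1\|z^{k+1}-z^k\|^2-e_1^k\}$, and that $\operatorname{dist}(0,\partial F(x^{k+1}))\le\rho_2\|z^{k+1}-z^k\|+e_2^k$, where $\sqrt{e_1^k}+e_2^k$ is summable. It is the special case of (i) with $y^k=x^{k+1}$ and $\alpha_k=\beta_k=1$.

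## 3 Nested Alternating Minimization Algorithms

We now split $z=(z_1,\dots,z_p)$ and consider the model of [13],
$$F(z,u)=G(z,u)+\sum_{i=1}^pg_i(z_i)+g_0(u).\tag{3}$$
The following assumption is in force from now on.

**Assumption 1.** $F$ is bounded from below, each $g_i$ is proper and lower semi-continuous, and $G$ is differentiable with $\nabla G$ Lipschitz continuous on bounded sets.

**Algorithm 1** (NAM). Start from $(z^0,u^0)\in\operatorname{dom}F$. For $k\ge0$:

1. Starting at $u^k$, compute $u^{k+1}$ by an inner method applied to $F_0^k=F(z^k,\cdot)$.
2. For $i=1,\dots,p$, starting at $z_i^k$, compute $z_i^{k+1}$ by an inner method applied to
$$F_i^k=F(z_1^{k+1},\dots,z_{i-1}^{k+1},\,\cdot\,,z_{i+1}^k,\dots,z_p^k,u^{k+1}).$$

In [13], step 1 is an exact minimization. We regard $u$ as block $0$ and write $F_i^k=h_i^k+g_i$, where $h_i^k$ is a partial function of $G$ plus a constant. Let $\delta_i^k$ be the decrease of $F$ during the update of block $i$, so that $\Delta_k=\sum_{i=0}^p\delta_i^k$. We place the checkpoint between the two steps:
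$$y^k=(z^k,u^{k+1}),\qquad y_0^k=u^{k+1},\qquad y_i^k=z_i^k\quad(i\ge1).$$

### 3.1 Global Convergence with Two Uncontrolled Blocks

**Definition 4.** [Controlled run]. Let $q\in\{p-1,p\}$. A run of NAM is *$q$-controlled*, with weights $s_i^k\ge1$, if there are $\rho>0$ and a summable sequence $e_k\ge0$ such that:

**(E1)** $\delta_i^k\ge0$ for $0\le i\le p$, and $\|z_i^{k+1}-z_i^k\|\le\rho\sqrt{s_i^k\delta_i^k}+e_k$ for $1\le i\le q$.

**(E2)** $\chi_{F_i^k}(y_i^k)\le\rho\sqrt{\delta_i^k}+e_k$ for $0\le i\le p$.

**(E3)** For $0\le i\le p$, if $y_i^k\to\bar v$ along a sub-sequence, then $\limsup g_i(y_i^k)\le g_i(\bar v)$ along it.

The next estimate explains our choice of checkpoint: it involves neither the movement of $u$ nor that of $z_p$.

**Lemma 3.** *For a bounded controlled run there is $C>0$ such that $\chi_F(y^k)\le C\gamma_k$ for all $k$, where*
$$\gamma_k=\max_{0\le i\le p}\chi_{F_i^k}(y_i^k)+\sum_{i=1}^{p-1}\|z_i^{k+1}-z_i^k\|.$$

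*Proof.* The sequence $\{\gamma_k\}$ is bounded, by (E2) and the boundedness of the run. Fix $\gamma\in(\gamma_k,\gamma_k+1)$. For each $i$, choose $\hat y_i$ and $w_i\in\partial F_i^k(\hat y_i)$ with
$$\|\hat y_i-y_i^k\|\le\gamma,\qquad\|w_i\|\le\gamma,\qquad|F_i^k(\hat y_i)-F_i^k(y_i^k)|\le\gamma^2.$$
Let $\hat y$ be the point with blocks $\hat y_i$. Then $\|\hat y-y^k\|=O(\gamma)$. Here and below, the constants do not depend on $k$ or $\gamma$.

The variables frozen in $F_i^k$ agree with those of $y^k$ except in the sub-blocks $1,\dots,i-1$, and these have moved by at most $\gamma$ in total. Assumption 1 therefore gives
$$\nabla h_i^k=\nabla_iG(y^k)+O(\gamma)\ \text{ on }[y_i^k,\hat y_i],\qquad\nabla G=\nabla G(y^k)+O(\gamma)\ \text{ on }[y^k,\hat y].\tag{4}$$
By the rules for smooth and separable sums [20, 8.8 and 10.5], the vector with blocks $w_i-\nabla h_i^k(\hat y_i)+\nabla_iG(\hat y)$ belongs to $\partial F(\hat y)$. By (4), its norm is $O(\gamma)$. Finally,
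$$F(\hat y)-F(y^k)-\sum_i\big(F_i^k(\hat y_i)-F_i^k(y_i^k)\big)=G(\hat y)-G(y^k)-\sum_i\big(h_i^k(\hat y_i)-h_i^k(y_i^k)\big).$$
By (4), the first-order terms on the right cancel and the remainder is $O(\gamma^2)$. Hence $|F(\hat y)-F(y^k)|=O(\gamma^2)$, and so $\chi_F(y^k)\le C\gamma$. Now let $\gamma\downarrow\gamma_k$. □

**Theorem 2.** *Consider a bounded $q$-controlled run of NAM, and put*
$$\alpha_k=\max\{1,s_1^k,\dots,s_{p-1}^k\},\qquad\beta_k=\max\{1,s_1^k,\dots,s_q^k\}.$$
*If one of the conditions (i)–(iii) of Theorem 1 holds, then $\{(z_1^k,\dots,z_q^k)\}$ has finite length and every limit point of $\{(z^k,u^{k+1})\}$ is critical.*

*Proof.* Apply Theorem 1 with $(z_1,\dots,z_q)$ in the role of $z$, after multiplying $\rho$ and $e_k$ by a constant. Condition (D1) follows from (E1). Condition (D2) follows from Lemma 3, (E1) and (E2). Condition (D3) follows from (E3) and the continuity of $G$. □

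**Remark 2.** Theorem 2 of [13] is contained in the case $q=p$, $s_i^k=1$. Its conditions (B1) and (B4) give (E1), while (B0) and (B3) are (E3). For $i\ge1$, (E2) follows from (B1), (B2) and (B4) by taking $\hat x=z_i^{k+1}$ in Definition 2. For $i=0$, exact minimization gives $\chi_{F_0^k}(u^{k+1})=0$.

**Remark 3.** A third block cannot be left uncontrolled. For $-(uz_1+z_1z_2+z_2u)$ on $[-1,1]^3$, exact minimization from $(u,z_1,z_2)=(-1,1,-1)$ may flip each coordinate in turn, and then it visits only non-critical points. This is the limit cycle in Powell's example [18].

Nor can the two uncontrolled blocks be separated in the cyclic order. Consider $\frac12z_1^2+\frac12z_3^2+z_1(1+uz_2)+z_3(1-uz_2)$ with $u,z_2\in[-1,1]$, and start from $u=z_2=1$, $z_1=z_3=0$. Exact minimization may flip $u$ and $z_2$ in turn while $z_1=z_3=0$, and again no visited point is critical.

## 4 Examples of Nested Algorithms

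We first show that (E2) and (E3) follow from a single inequality between function values.

**Lemma 4.** *Consider a bounded run in which all $\delta_i^k\ge0$. Suppose that, for some block $i$ and some $\Lambda>0$,*
$$F_i^k(y_i^k)\le F_i^k(w)+\Lambda\|w-y_i^k\|^2+\Lambda\delta_i^k\qquad\text{for all }w\text{ and }k.\tag{5}$$
*Then block $i$ satisfies (E2) with $e_k=0$, and (E3).*

*Proof.* Write $f=F_i^k$, $v=y_i^k$ and $\delta=\delta_i^k$. Since $f$ is lower semi-continuous and bounded from below, $f+2\Lambda\|\cdot-v\|^2$ has a minimizer $\hat v$. We have
$$f(\hat v)+2\Lambda\|\hat v-v\|^2\le f(v)\le f(\hat v)+\Lambda\|\hat v-v\|^2+\Lambda\delta.$$
Hence $\|\hat v-v\|^2\le\delta$ and $0\le f(v)-f(\hat v)\le2\Lambda\delta$. Since $4\Lambda(v-\hat v)\in\partial f(\hat v)$, (E2) follows. For (E3), take $w=\bar v$ in (5), and note that $\delta_i^k\to0$ and $h_i^k(\bar v)-h_i^k(y_i^k)\to0$ along the sub-sequence. □

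In the next three sub-sections, $f=h+g$ is a single sub-problem, $v^0$ is its starting point, and $\delta$ is the decrease achieved. To each type of update we attach a weight $s$.

### 4.1 Solving Non-Convex Sub-problems via Proximal Gradient Steps

Let $\nabla h$ be $L$-Lipschitz continuous. An update of **type (U1)** consists of $j\ge1$ steps
$$v^l\in\operatorname*{argmin}_w\left\{g(w)+\langle\nabla h(v^{l-1}),w-v^{l-1}\rangle+L\|w-v^{l-1}\|^2\right\},$$
and has weight $s=j$. The descent lemma gives, for all $w$,
$$f(v^l)+\tfrac L2\|v^l-v^{l-1}\|^2\le f(w)+\tfrac{3L}2\|w-v^{l-1}\|^2.$$
Taking $w=v^{l-1}$ yields $\delta\ge\frac L2\sum_l\|v^l-v^{l-1}\|^2$, and hence $L\|v^j-v^0\|^2\le2j\delta$. The cases $l=1$ and $l=j$ give an inequality of the form (5) at both ends of the inner loop:
$$f(v^0)\le f(w)+\tfrac{3L}2\|w-v^0\|^2+\delta,\qquad f(v^j)\le f(w)+3L\|w-v^j\|^2+6\delta.\tag{6}$$

### 4.2 Solving Convex Sub-problems via FISTA

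Let $h$ and $g$ be convex, with $\nabla h$ being $L$-Lipschitz continuous, and let $T(v)=\operatorname{prox}_{g/L}(v-\nabla h(v)/L)$. An update of **type (U2)** consists of $j\ge1$ steps of FISTA [4]. With $t_1=1$ and $\tilde v^1=v^0$, these are
$$v^l=T(\tilde v^l),\qquad t_{l+1}=\frac{1+\sqrt{1+4t_l^2}}2,\qquad\tilde v^{l+1}=v^l+\frac{t_l-1}{t_{l+1}}(v^l-v^{l-1}).$$
Let $\kappa\ge1$ be the smallest number such that
$$f(v^0)-\min f\ge\frac L{2\kappa}\operatorname{dist}^2(v^0,\operatorname{argmin}f),$$
with $\kappa=\infty$ if $f$ has no minimizer. If $f$ is $\sigma$-strongly convex, then $\kappa\le\max\{1,L/\sigma\}$. The weight of the update is $s=\min\{j^2,\kappa\}$.

The following lemma combines the two classical energy estimates for FISTA [4, 9]. It shows that the inner loop as a whole achieves sufficient decrease, wherever it is stopped.

**Lemma 5.** *For every $j\ge1$:*

*(a) $f(v^j)\le f(w)+\frac{2L}{j^2}\|w-v^0\|^2$ for all $w$.*

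*(b) $L\|v^j-v^0\|^2\le2j^2\delta$.*

*(c) $L\|v^j-v^0\|^2\le16\min\{j^2,\kappa\}\,\delta$.*

*Proof.* The sequence $t_l$ is increasing and $l/2\le t_l\le l$. We use the inequality [3, Theorem 10.16]
$$f(T(v))+\tfrac L2\|T(v)-v'\|^2\le f(v')+\tfrac L2\|v-v'\|^2\qquad\text{for all }v,v'.\tag{7}$$

(a) Let $w\in\operatorname{dom}f$. Put $t_0=0$, $a^0=v^0$ and $a^l=v^{l-1}+t_l(v^l-v^{l-1})$. Apply (7) with $v=\tilde v^l$ and $v'=(1-1/t_l)v^{l-1}+w/t_l$. Then $t_l(v^l-v')=a^l-w$ and $t_l(\tilde v^l-v')=a^{l-1}-w$. By convexity and the identity $t_l^2-t_l=t_{l-1}^2$, the quantity
$$t_l^2\big(f(v^l)-f(w)\big)+\tfrac L2\|a^l-w\|^2\tag{8}$$
is non-increasing in $l\ge0$. This proves (a).

(b) Put $d_l=\|v^l-v^{l-1}\|$. Apply (7) with $v=\tilde v^l$ and $v'=v^{l-1}$, and sum over $l=1,\dots,j$. Since $\tilde v^1=v^0$ and $\|\tilde v^{l+1}-v^l\|^2\le(1-1/l)d_l^2$, we get $\delta\ge\frac L2\sum_{l=1}^jd_l^2/l$. The Cauchy–Schwarz inequality gives $(\sum_ld_l)^2\le j^2\sum_ld_l^2/l$, and (b) follows.

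(c) If $j^2\le8\kappa$, this follows from (b). Otherwise, let $w$ be the minimizer nearest to $v^0$, and let $D=\|w-v^0\|$. By (8), $\|a^l-w\|\le D$ for all $l$. Since $v^l$ is a convex combination of $v^{l-1}$ and $a^l$, we also have $\|v^j-w\|\le D$, so $\|v^j-v^0\|\le2D$. By (a),
$$\delta\ge\frac{LD^2}{2\kappa}-\frac{2LD^2}{j^2}\ge\frac{LD^2}{4\kappa}\ge\frac{L\|v^j-v^0\|^2}{16\kappa}.\qquad\square$$

In particular, (a) gives $f(v^0)\le f(w)+2L\|w-v^0\|^2+\delta$, which has the form (5).

### 4.3 Solving Strongly Convex Sub-problems via an Arbitrary Method

Let $f$ be $\sigma$-strongly convex, and let $r\in[0,1)$. An update of **type (U3)** returns any point $v^+$ with
$$f(v^+)-\min f\le r\,(f(v^0)-\min f),$$
and has weight $s=1$. Here $f(v^0)-\min f\le\delta/(1-r)$, which gives (5). Applying strong convexity at $v^0$ and at $v^+$ gives $\|v^+-v^0\|^2\le8\delta/(\sigma(1-r))$.

A Nested Friendly Algorithm in the sense of [13] guarantees $f(v^j)-f(v^*)\le\frac12c_{\mathcal A}^2(k,j)\|v^0-v^*\|^2$, where $v^*$ is the minimizer. It is of type (U3) as soon as $c_{\mathcal A}^2(k,j_k)\le r\sigma$. This fixed accuracy replaces the requirement $\sum_k\sqrt{c_{\mathcal A}(k,j_k)}<\infty$ of [13].

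### 4.4 The Main Result

**Assumption 2.** The block $u$ is updated either by exact minimization or by (U1) with any number of steps. Each $z_i$ is updated by (U1), (U2) or (U3). All the constants $L$ lie in a fixed compact subset of $(0,\infty)$, and the constants $\sigma$ and $r$ of (U3) do not depend on $k$.

We call a sub-block *regular* if its weights are bounded in $k$. This holds for a bounded number of steps of (U1), and for (U3). It also holds for (U2) **with an arbitrary schedule** whenever the sub-problems are uniformly strongly convex or, more generally, have bounded $\kappa$.

**Theorem 3.** [Global convergence of NAM]. *Consider a bounded run of NAM under Assumptions 1 and 2.*

*(a) Let $F$ be a KL function, and let $z_1,\dots,z_{p-1}$ be regular. Then these sub-blocks have finite length, and every limit point of $\{(z^k,u^{k+1})\}$ is critical. If $z_p$ is regular too, then $\{z^k\}$ has finite length, and its limit $z^*$ makes $(z^*,u^*)$ critical for every limit point $u^*$ of $\{u^k\}$.*

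*(b) Suppose that every non-regular sub-block is updated by at most $j_k$ steps of FISTA in sweep $k$. Then the last conclusion of (a) holds in each of the following cases:*

- *(i) $F$ is a KL function and $\{j_k^2\}$ is bounded in mean.*
- *(ii) $F$ has exponent $\theta\in(1/2,1)$, the sub-blocks $z_1,\dots,z_{p-1}$ are regular, and $\operatorname{gr}(j^2)<1/(2\theta-1)$.*
- *(iii) $F$ is semi-algebraic and $\operatorname{gr}(j^2)=1$.*

*Proof.* By Sections 4.1–4.3, each sub-block satisfies (E1) with $e_k=0$ and the stated weights, and satisfies (5) with a fixed $\Lambda$. The block $u$ has $\delta_0^k\ge0$. It satisfies (5) trivially under exact minimization, and by the second inequality in (6) otherwise. By Lemma 4, the run is $p$-controlled, and hence also $(p-1)$-controlled, with $e_k=0$.

Part (a) is case (i) of Theorem 2, applied with $q=p-1$ and with $q=p$. For (b), take $q=p$. Then $\beta_k=O(j_k^2)$, and in case (ii) we also have $\operatorname{gr}(\alpha)=1$. Thus the three cases follow from the corresponding cases of Theorem 2. □

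**Remark 4.** Under the assumptions of [13, Section 4], the sub-blocks treated by one proximal gradient step or by Nesterov's method are all regular. Hence that method converges for every schedule $j_k\ge1$. This includes Algorithm 4 of [13] for regularized structured total least squares, whose runs are bounded by coercivity and Lemma 5(b).

## 5 Sharpness of the Conditions on the Schedule

We now prove a converse of Theorem 3(b) that applies to each individual schedule. In this section $u$ is minimized exactly, and every sub-block receives $j_k$ steps of FISTA with $L=1$.

**Theorem 4.** *Let $\{j_k\}$ be any sequence of positive integers. In each case below there is a problem (3), satisfying Assumption 1, with a bounded run for which $\{z^k\}$ does not converge.*

*(i) If $\{j_k^2\}$ is not bounded in mean, $F$ can be chosen to be a KL function.*

*(ii) If $\theta\in(1/2,1)$ and $\operatorname{gr}(j^2)>1/(2\theta-1)$, $F$ can be chosen to be semi-algebraic with exponent $\theta$.*

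*(iii) If $\operatorname{gr}(j^2)>1$, $F$ can be chosen to be a polynomial in eight real variables.*

*All the sub-problems for $z$ are convex quadratics with $1$-Lipschitz gradient, and those for $z_1,\dots,z_{p-1}$ have identity Hessian.*

FISTA with $L=1$ solves a quadratic with identity Hessian exactly, for every $j\ge1$. So the schedule matters only for the last sub-block, which we call $v$. In both constructions, the other blocks converge slowly and present $v$ with an oscillating target. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 6.** *Suppose that the sub-problem for $v$ in sweep $k$ is $\frac{\lambda_k}2|v-\tau_k|^2$ plus a constant, where $0\le\lambda_k\le1$ and $|\tau_k|=1$.*

*(a) If $|v^k|\le20$, then $|v^{k+1}|\le20$.*

*(b) Call $W_n$ heavy if $\sum_{k\in W_n}\lambda_kj_k^2\ge1$. Suppose that $\operatorname{Re}\tau_k\ge1/2$ throughout infinitely many heavy windows, and $\operatorname{Re}\tau_k\le-1/2$ throughout infinitely many others. Then $\{v^k\}$ does not converge.*

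*Proof.* By linearity, $v^{k+1}-\tau_k=P_k(v^k-\tau_k)$, where $P_k$ is the output of FISTA on the real function $\lambda_kt^2/2$, started at $1$. Lemma 5(a), optimized over $w$, and Lemma 5(b) give
$$P_k^2\le(1+\lambda_kj_k^2/4)^{-1},\qquad(1-P_k)^2\le\lambda_kj_k^2.\tag{9}$$
These also hold when $\lambda_k=0$, since then $P_k=1$.

If $P_k\ge0$, then $v^{k+1}$ lies between $v^k$ and $\tau_k$. If $P_k<0$, then (9) gives $\lambda_kj_k^2>1$, and hence $|P_k|<0.9$. In that case $|v^{k+1}|\le1.9+0.9|v^k|$. This proves (a).

By (9) and the concavity of $t\mapsto1-(1+t/4)^{-1/2}$, we have $1-P_k\ge\frac1{10}\min\{1,\lambda_kj_k^2\}$. Suppose that $v^k\to v^*$, where by symmetry $\operatorname{Re}v^*\le0$. On every late heavy window of the first kind, $\operatorname{Re}(\tau_k-v^k)\ge1/4$. Thus $\operatorname{Re}v^k$ increases by at least $1/40$ across each such window, a contradiction. □

### 5.1 KL Functions

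*Proof of Theorem 4(i).* Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $(1/3,4/3)$, and equal to $1$ on $[1/2,1]$. Fix $\varepsilon\in(0,1)$ with $21^2\varepsilon\|\zeta'\|_\infty\le1$. The averages of $j_k^2$ over the windows are unbounded. Starting from $\mu_0=1$, we can therefore choose $K_l=2^{n_l}$ and $\mu_l$ recursively, for $l\ge1$, so that
$$K_l\ge\frac2{\mu_{l-1}},\qquad\sum_{k\in W_{n_l}}j_k^2\ge\frac{6\cdot32^lK_l}\varepsilon,\qquad\mu_l=\frac{4^{-l}}{6K_l}.$$
Then $K_l$ increases and $\mu_l$ decreases.

Let $g_0$ be the convex function that vanishes on $(-\infty,0]$, has slope $\mu_l$ on $[4^{-l-1},4^{-l}]$ for $l\ge1$, and has slope $1$ on $[1/4,\infty)$. For real $z_1,v,u$, define
$$F=\tfrac12(z_1-u)^2+H(u,v)+g_0(u),\qquad H(u,v)=\frac\varepsilon2\sum_{l\ge1}8^{-l}\mu_l\,\zeta(4^lu)\,\big(v-(-1)^l\big)^2.$$
The terms of $H$ have disjoint supports, and the series converges locally in $C^2$ because $\sum2^l\mu_l<\infty$. Write $g_\pm'$ for the one-sided derivatives of $g_0$. On the support of the $l$-th term,
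$$g_-'(u)\ge\mu_l,\qquad|\partial_uH|\le\tfrac\varepsilon2\|\zeta'\|_\infty2^{-l}\mu_l(1+|v|)^2.$$
Hence
$$|\partial_uH(u,v)|\le\tfrac12g_-'(u)\tag{10}$$
whenever $|v|\le20$, and also near every point $(0,\bar v)$. We verify in the Appendix that $F$ is a KL function.

Start from $u^0=z_1^0=1$ and $v^0=0$. Then $z_1^k=u^k$ for all $k$, and $|v^k|\le20$ by Lemma 6(a). The optimality of $u^{k+1}$ and (10) give
$$\tfrac12g_-'(u^{k+1})\le u^k-u^{k+1}\le\tfrac32g_+'(u^{k+1}).$$
Since $g_+'$ vanishes on $(-\infty,0]$, the sequence $u^k$ is positive and decreasing.

A step that lands above $4^{-l}$ has length at least $\mu_{l-1}/2$, so $u^k\le4^{-l}$ for $k\ge K_l$. A step that lands below $4^{-l}$ has length at most $3\mu_l/2$, so $u^k\ge4^{-l}-3K_l\mu_l=4^{-l}/2$ for $k\le2K_l$. Consequently, for $k\in W_{n_l}$,
$$\tau_k=(-1)^l,\qquad\lambda_k=\frac{\varepsilon\,32^{-l}}{6K_l}.$$
Each $W_{n_l}$ is thus heavy, and Lemma 6(b) applies. □

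### 5.2 Semi-Algebraic and Polynomial Functions

Infinitely many oscillations cannot be built into a semi-algebraic function. Instead, we use the cyclic order of three complex blocks to produce a slow spiral.

Fix rational numbers $\ell>m>2$. For $c\in(0,1/2)$, let $\omega=\frac12+\mathrm ic$. For $z_1,z_2,v,u\in\mathbb C$, define $F=G=Q(z_1-u,z_2-u)+H(u,v)$, where
$$Q(a,b)=\tfrac12|a|^2+\tfrac12|b|^2-\operatorname{Re}(\omega a\bar b),\qquad H(u,v)=\tfrac1m|u|^m+\tfrac12|u|^{\ell-2}|\bar uv-u|^2.$$
The form $Q$ is positive definite because $|\omega|<1$. The function $F$ is non-negative, semi-algebraic and $C^2$, and it is a polynomial when $m$ and $\ell$ are even integers. The sub-problem for $v$ has the form in Lemma 6, with
$$\lambda_k=|u^{k+1}|^\ell,\qquad\tau_k=u^{k+1}\big/\,\overline{u^{k+1}}.$$
The next lemma is proved in the Appendix.

**Lemma 7.** *The function $F$ has exponent $1-1/m$. There is $\varepsilon\in(0,1)$, independent of $c$, such that the run started from $u^0=z_1^0=z_2^0=\varepsilon$ and $v^0=1$ is unique and bounded, satisfies $0<|u^k|\le\varepsilon$, and has the following properties:*

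*(a) $k|u^k|^{m-2}$ has a finite positive limit.*

*(b) There are real numbers $\vartheta_k(c)$, continuous in $c$, such that $\tau_k-e^{\mathrm i\vartheta_k}\to0$ and*
$$k(\vartheta_{k+1}-\vartheta_k)\to-\frac{4c}{3(m-2)}.$$

*Proof of Theorem 4(ii) and (iii).* Choose $m$ and $\ell$ with $\ell/(m-2)<\operatorname{gr}(j^2)$. In case (iii), take a large even $m$ and $\ell=m+2$. In case (ii), take $m\le1/(1-\theta)$ and $\ell>m$, both close to $1/(1-\theta)$. Then $\ell/(m-2)$ is close to $1/(2\theta-1)$, and $F$ has exponent $\theta$.

Fix $b$ with $\ell/(m-2)<b<\operatorname{gr}(j^2)$. The set
$$\mathcal N=\Big\{n:\sum_{k\in W_n}j_k^2\ge2^{bn}\Big\}$$
is infinite, since otherwise $\operatorname{gr}(j^2)\le b$. It does not depend on $c$. By Lemma 7(a), for each $c$ the window $W_n$ is heavy for all large $n\in\mathcal N$.

It remains to choose $c$ in the interval $I=(0,\frac12\min\{1,m-2\})$. For $N\ge1$ and $t\in\{0,\pi\}$, let
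$$O_{N,t}=\left\{c\in I:\ \operatorname{dist}\big(\vartheta_{2^n}(c),\,t+2\pi\mathbb Z\big)<\tfrac14\ \text{ for some }n\in\mathcal N,\ n\ge N\right\}.$$
This set is open by continuity. If $c'<c''$, then Lemma 7(b) gives $\vartheta_k(c')-\vartheta_k(c'')\to\infty$. By the intermediate value theorem, $O_{N,t}$ meets $(c',c'')$, so it is also dense. Baire's theorem provides a number $c$ that belongs to all these sets.

For this $c$, Lemma 7(b) shows that $\vartheta_k$ varies by at most $\frac23\log2+o(1)<\frac12$ over $W_n$. Since $\cos(3/4)>1/2$, the hypothesis of Lemma 6(b) holds, and $\{v^k\}$ does not converge. □

## 6 Conclusion

Under the structural assumptions of [13], NAM with accelerated inner iterations converges for every schedule, and any other inner method needs only a fixed relative accuracy. For merely convex sub-problems, the mean of $j_k^2$ decides whether convergence is guaranteed: it must be bounded for KL functions and sub-polynomial for semi-algebraic functions. When only the last sub-block is degenerate and the KL exponent is $\theta$, the threshold for $\operatorname{gr}(j^2)$ is $1/(2\theta-1)$. We have not classified the schedules that lie exactly on this last threshold.

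## Appendix

*The KL property in Section 5.1.* At a critical point, $z_1=u$ and $\partial_vH=0$. The latter forces $H=0$, so $\partial_uH=0$ because $H\ge0$. Thus $0\in\partial g_0(u)$, which means that $u\le0$. Near a point with $u<0$, $F=\frac12(z_1-u)^2$, which has exponent $1/2$.

Now consider a point near a critical point with $u=0$. Let $a=z_1-u$, and suppose that $r=F>0$. By (10), every sub-gradient $w$ satisfies $\|w\|\ge\max\{|a|,g_-'(u)/4\}$. Integrating (10) gives $H\le g_0/2$, so either $a^2\ge r$ or $g_0(u)\ge r/3$. Hence $\Theta(r)\|w\|\ge1$, where
$$\Theta(r)=r^{-1/2}+\frac4{g_-'(g_0^{-1}(r/3))}.$$
This function is non-increasing, and it is integrable near $0$, with primitive $2\sqrt r+12g_0^{-1}(r/3)$. Define $\varphi(0)=0$ and $\varphi'(r)=2\int_{1/2}^1\Theta(tr)\,dt$. Then $\varphi'$ is continuous and non-increasing, and $\Theta(r)\le\varphi'(r)\le\Theta(r/2)$. So $\varphi$ satisfies Definition 1. □

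*Proof of Lemma 7.* **The exponent.** In the linear coordinates $(a,b,u,v)$, we have $F=Q(a,b)+H(u,v)$. At a critical point $a=b=0$. If $u\ne0$, then $\nabla_vH=0$ forces $v=u/\bar u$, and then $\nabla_uH=|u|^{m-2}u\ne0$. So every critical point has $u=0$. Since $\ell>m$, near such a point
$$\|\nabla F\|\ge C^{-1}(|a|+|b|+|u|^{m-1}),\qquad F\le C(|a|^2+|b|^2+|u|^m).$$
This gives the exponent $1-1/m$.

**The run.** Choose $\varepsilon$ so small that, for $|u|\le\varepsilon$ and $|v|\le20$,
$$\|\nabla^2_{uu}H\|\le\tfrac12,\qquad|\nabla_uH|\le2|u|^{m-1}\le\tfrac1{10}|u|.$$
The initial value of $F$ is $\varepsilon^m/m$, and $F\ge|u|^m/m$. By induction, no update increases $F$, every minimizer in $u$ satisfies $|u|\le\varepsilon$, and $|v^k|\le20$. Since $Q$ is positive definite, the run is bounded.

The Hessian of $Q(z_1-u,z_2-u)$ in $u$ is the identity. So the sub-problem for $u$ is strongly convex on the disc $|u|\le\varepsilon$, and its minimizer is unique and depends continuously on the data. Hence every iterate is continuous in $c$. By Theorem 3(a), the limit points of $\{(z^k,u^{k+1})\}$ are critical, and therefore $u^k\to0$.

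**The recursion.** Put $a_k=z_1^k-u^k$ and $\gamma_k=\nabla_uH(u^{k+1},v^k)$. We have $\nabla_aQ=a-\bar\omega b$ and $\nabla_bQ=b-\omega a$, so $z_2^k-u^k=\omega a_k$ for all $k\ge0$. Since $\omega+\bar\omega=1$, the optimality conditions for $u$ and $z_1$ become
$$u^{k+1}-u^k=(1-|\omega|^2)a_k-\gamma_k,\qquad a_{k+1}=-\bar\omega^3a_k+\bar\omega\gamma_k.\tag{11}$$
Let $\nu=1/(1+\bar\omega)$ and $\xi_k=u^k+\nu a_k$. Because $\nu(1+\bar\omega^3)=1-|\omega|^2$, it follows from (11) that
$$\xi_{k+1}=\xi_k-\nu\gamma_k.\tag{12}$$

Put $\mu_k=2|u^{k+1}|^{m-2}\le1/10$, and note that $|\nu|\le2/3$ and $|\omega|^3\le1/2$. We claim that $\xi_k\ne0$ and $r_k:=|a_k|/|\xi_k|\le1$. This holds for $k=0$. If it holds for $k$, then (11) gives $|u^{k+1}|\le\frac83|\xi_k|+\frac1{10}|u^{k+1}|$. Hence $|u^{k+1}|\le3|\xi_k|$ and $|\gamma_k|\le3\mu_k|\xi_k|$. By (11) and (12),
$$\left|\frac{\xi_{k+1}}{\xi_k}-1\right|\le2\mu_k,\qquad r_{k+1}\le\frac{r_k/2+3\mu_k}{1-2\mu_k}\le1.\tag{13}$$
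This proves the claim. In particular, $|u^k|\ge|\xi_k|/3>0$.

**The asymptotics.** Since $\mu_k\to0$, (13) gives $r_k\to0$ and $u^{k+1}/\xi_k\to1$. As $\ell>m$, we get $\gamma_k=(1+o(1))|\xi_k|^{m-2}\xi_k$. Thus (12) reads
$$\frac{\xi_{k+1}}{\xi_k}=1-(\nu+o(1))|\xi_k|^{m-2}.\tag{14}$$
Taking moduli gives $|\xi_{k+1}|^{2-m}-|\xi_k|^{2-m}\to(m-2)\operatorname{Re}\nu>0$. Hence $k|\xi_k|^{m-2}\to1/((m-2)\operatorname{Re}\nu)$, which proves (a).

Define $\vartheta_k=2\sum_{l<k}\operatorname{Arg}(\xi_{l+1}/\xi_l)$. By (13), these ratios lie within $1/5$ of $1$, so $\vartheta_k$ is continuous in $c$. Since $\xi_0>0$, we have $e^{\mathrm i\vartheta_k}=\xi_k/\bar\xi_k=\tau_k+o(1)$. Taking arguments in (14), and using $\operatorname{Im}\nu/\operatorname{Re}\nu=2c/3$, proves (b). □
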